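\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amsfonts,amssymb}
\usepackage{algorithm}
\usepackage{algpseudocode}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\qed}{\hfill$\Box$\medskip}
\newcommand{\E}{\mathbb{E}}
\newcommand{\bP}{\mathbf{P}}
\newcommand{\Bin}{\mathrm{Bin}}
\newcommand{\vp}{\varphi}
\newcommand{\ve}{\varepsilon}

\title{The Restless Bandit with Multiple Plays: a Sharp Threshold in the Sensed Fraction for Myopic Optimality and Finite-Option Learning}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A user senses $K$ out of $N$ independent channels per slot, each a two-state Markov chain with the same transition matrix. Dai, Gai, Krishnamachari and Zhao proposed a way to learn such restless bandits when finitely many model-free policies include an optimal one for every matrix. For this problem, that property was known only for $N\le3$ and for $K=N-1$. We show that it has a sharp threshold at the sensed fraction $K/N=\vp=(\sqrt5-1)/2$. If $K\ge\vp(N-1)$, the myopic policy, which here is Whittle's index policy, is exactly optimal for every transition matrix, initial belief and horizon. Two policies then suffice, and an unknown matrix costs only bounded regret. If $N$ is large and $K\le\vp N-5\sqrt{N\ln N}$, the myopic policy fails on an open set of matrices, and not even countably many model-free policies suffice. For every $N\ge2K+2$ the myopic policy can also fail in long-run average reward. With $K=1$, this refutes the conjectured infinite-horizon optimality of myopic sensing for each $N\ge4$.
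\end{abstract}

\section{Introduction}

In a restless multi-armed bandit (RMAB), a player activates $K$ of $N$ arms in each slot while all arms evolve as Markov chains~\cite{Whittle}. The problem is called Bayesian if the transition probabilities are known and non-Bayesian if they are not. A non-Bayesian policy is judged by its regret, the expected reward that it loses relative to a genie who knows the model.

The genie's own problem is PSPACE-hard in general~\cite{PT}, so efficient learning needs structure. Dai, Gai, Krishnamachari and Zhao~\cite{Dai} singled out the \emph{finite-option} problems, in which one of finitely many fixed policies is optimal whatever the parameters are. The learner then only has to choose among these policies. Their example is the sensing of one out of $N\le3$ identical two-state channels. There the myopic policy is optimal and takes one of two forms, according to the sign of the channel correlation. Their framework allows any $N$ and $K$, but negatively correlated channels have prevented its use in that generality. They leave open whether myopic sensing of such channels is optimal over an infinite horizon when $K=1$ and $N>3$.

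Our main contribution is to locate the boundary of the finite-option property in this problem. It lies at $K/N=\vp\approx0.618$. Above the boundary the myopic policy is exactly optimal, with no discounting and no condition on the transition matrix, and a simple learning rule has bounded regret. Below it, outside a window of width $O(\sqrt{N\ln N})$ in $K$, no finite or countable family of policies will do. We also answer the question of~\cite{Dai} in the negative for every $N\ge4$, and deduce that their algorithm can then have linear regret.

Several earlier results on myopic sensing are closely related. For $K=1$, Zhao, Krishnamachari and Liu~\cite{ZKL} found the structure of the policy and proved its optimality for $N=2$. Ahmad \emph{et al.}~\cite{Ahmad} proved it for $N=3$ and for all positively correlated channels. They also gave a finite-horizon counterexample with $N=4$, which does not decide the average-reward question. Ahmad and Liu~\cite{AL} settled positive correlation for every $K$. Liu and Zhao~\cite{LZ} showed that the myopic policy coincides with Whittle's index policy for identical channels. They proved optimality for $K=N-1$, and an approximation factor of $\max\{1/2,K/N\}$ under negative correlation. The further sufficient conditions in~\cite{LLA} restrict the discount factor or the transition probabilities. To our knowledge, $K=N-1$ was the only case with $K\ge2$ in which undiscounted optimality was known for all matrices. On the learning side, model-based algorithms appear in~\cite{Filippi} for two-state channels and in~\cite{TL,Ortner} for general arms. The recent logarithmic bound of~\cite{Barak} takes the myopic policy itself as the benchmark.

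\section{The Reach of the Finite-Option Approach}

Call a policy \emph{model-free} if it may use the horizon, the initial beliefs, past observations and randomization, but not the transition matrix $\bP$. Call a policy \emph{optimal at} $\bP$ if it earns the genie's expected reward for every horizon and every initial belief. Following~\cite{Dai}, a problem belongs to $\Psi_m$ if there are $m$ model-free policies such that, at each $\bP$, one of them is optimal. This is the sense in which the example of~\cite{Dai} belongs to $\Psi_2$. (If only average reward were required, any learner with sublinear regret would by itself place a problem in $\Psi_1$.)

When two policies are not enough, one might hope to repair the approach by adding more. For channel sensing we show that this never works. For each pair $(N,K)$, either the two myopic policies suffice or no countable family does. Membership in $\Psi_m$, for any $m\ge2$, is therefore equivalent to optimality of the myopic policy at every $\bP$.

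\section{Spectrum Access with Multiple Plays}

Let $1\le K<N$. The $N$ channels are independent Markov chains on $\{0,1\}$ with a common matrix $\bP$. Write $a=p_{01}$ and $b=p_{11}$. In each slot the user senses $K$ channels, sees their states, and earns one unit for each that is in state $1$.

The \emph{belief} of a channel is its conditional probability of being in state $1$. A channel seen in state $0$ or $1$ has belief $a$ or $b$ in the next slot. An unsensed channel with belief $x$ has next belief
\[
\tau x=(1-x)a+xb .
\]
Let $V_n(\Omega)$ be the largest expected reward over $n$ slots that can be earned from the initial belief vector $\Omega\in[0,1]^N$ when $\bP$ is known. The regret of a policy with rewards $Y(t)$ is
\[
R(\bP,\Omega,n)=V_n(\Omega)-\E\sum_{t=1}^nY(t).
\]

\section{Sensing Known and Unknown Channels}

The myopic policy senses $K$ channels of largest belief. It can be run by keeping the channels in a list, sensing the first $K$, and rearranging the list by one of two rules~\cite{ZKL,LZ}.
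\begin{itemize}
\item \textbf{Policy $\pi_1$:} put first the channels that showed $1$, then the unsensed channels in their old order, then the channels that showed $0$.
\item \textbf{Policy $\pi_2$:} put first the channels that showed $0$, then the unsensed channels in reverse order, then the channels that showed $1$.
\end{itemize}
We call a vector \emph{sorted} if it is nonincreasing. If $b\ge a$, then $\pi_1$ keeps the beliefs sorted. If $b\le a$, then $\pi_2$ does. Both rules are model-free, and both can be started from any order.

When $\bP$ is unknown, the observations made under either rule reveal the sign of $b-a$. Algorithm~\ref{alg} uses this to choose between the rules without forced exploration.

\begin{algorithm}[ht]
\caption{Sensing $K$ of $N$ Unknown Channels}\label{alg}
\begin{algorithmic}[1]
\State List the channels in any order and set $\pi=\pi_1$.
\For{epochs $e=1,2,\dots$}
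\State Run $\pi$ for $2^e$ slots, starting from the current list.
\State Assign an observation to class $s\in\{0,1\}$ if the previous observation of the same channel lies in this epoch and equals $s$.
\State Let $m_s$ be the mean of the observations in class $s$ (zero if there are none).
\State Set $\pi=\pi_1$ if $m_1\ge m_0$, and $\pi=\pi_2$ otherwise.
\EndFor
\end{algorithmic}
\end{algorithm}

\section{Optimality and Regret Analysis}

Throughout, $\vp=(\sqrt5-1)/2$, so that $\vp+\vp^2=1$. Our main result is the following threshold.

\begin{theorem}\label{thm:main}
(a) If $K\ge\vp(N-1)$, the myopic policy is optimal at every $\bP$. In particular, the problem belongs to $\Psi_2$.

(b) There is an absolute constant $N_0$ such that the following holds whenever $N\ge N_0$ and $K\le\vp N-5\sqrt{N\ln N}$. The myopic policy fails to be optimal on a nonempty open set of matrices, and no finite or countable family of model-free policies contains an optimal policy for every $\bP$.
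\end{theorem}

When $N\ge2K+2$, the loss of the myopic policy can grow linearly with time.

\begin{theorem}\label{thm:avg}
Let $N\ge2K+2$. Then the conclusions of Theorem~\ref{thm:main}(b) hold. Moreover, let $p_{11}=\ve$ and $p_{01}=1-\ve$, with $\ve>0$ small enough in terms of $N$. There are $\gamma,C>0$ such that the myopic policy has regret at least $\gamma n-C$ for all $n$ and $\Omega$. The regret is also linear for any meta-policy that runs $\pi_1$ or $\pi_2$ in each block of a fixed schedule with $o(n)$ blocks up to time $n$.
\end{theorem}

The last statement covers the algorithm of~\cite{Dai} for every $N\ge4$. Together with~\cite{ZKL,Ahmad}, the theorem shows that the single-play problem lies in some $\Psi_m$ if and only if $N\le3$. Above the threshold, learning has bounded cost.

\begin{theorem}\label{thm:regret}
If $K\ge\vp(N-1)$ and $0<p_{01},p_{11}<1$, then Algorithm~\ref{alg} satisfies $\sup_{n,\Omega}R(\bP,\Omega,n)<\infty$.
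\end{theorem}

The proofs are in the appendix. They rest on three lemmas, for which we need some notation. Assume $a\ge b$, and put
\[
\rho=a-b,\qquad L=N-K-1 .
\]
Then $\tau x=a-\rho x$, and $K\ge\vp(N-1)$ is equivalent to $L\le\vp K$. Write $c^{[k]}$ for $k$ copies of $c$. The \emph{tail} of a vector consists of its entries after the $K$th. For a belief vector $x$ and a weight vector $f$, both of length $\ell\ge K$, and for $0\le j\le K$, let
\[
\Gamma_jx=(a^{[K-j]},\tau x_\ell,\dots,\tau x_{K+1},b^{[j]}),\qquad
\Gamma^\circ_jf=(0^{[K-j]},f_\ell,\dots,f_{K+1},0^{[j]}).
\]
If $x$ has a sorted tail, then $\Gamma_jx$ is sorted.

Let $W_n(x)$ be the expected reward of $\pi_2$ over $n$ slots when the initial list has beliefs $x\in[0,1]^N$, sorted or not. Then $W_0=0$ and
\begin{equation}\label{eq:W}
W_n(x)=x_1+\dots+x_K+\E\,W_{n-1}(\Gamma_Jx),
\end{equation}
where $J$ is the number of ones sensed. The function $W_n$ is affine in each coordinate and symmetric in the first $K$. We take from~\cite{Ahmad,AL} the idea of studying it through swaps of adjacent entries. For $z\in[0,1]^{N-1}$ and $1\le i\le N-1$, define
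\[
D_n^i(z)=W_n(z_1,\dots,z_{i-1},1,0,z_{i+1},\dots,z_{N-1})-W_n(z_1,\dots,z_{i-1},0,1,z_{i+1},\dots,z_{N-1}).
\]
This does not depend on $z_i$. If the pairs $(1,0)$ and $(0,1)$ are replaced by $(p,q)$ and $(q,p)$, the difference becomes $(p-q)D_n^i(z)$.

We control weighted sums of these differences. For $f\in\mathbb{R}^{N-1}$, let
\[
G_n(z,f)=\sum_if_iD_n^i(z),\qquad
\Lambda_n(j;z,f)=\rho\,G_{n-1}(\Gamma_jz,\Gamma_j^\circ f).
\]
Quantities with horizon $n\le0$ are zero. Note that $\Lambda_n$ is linear in $f$ and depends only on the tails of $z$ and $f$. Given $z$, let $J'$ and $J$ be the sums of independent Bernoulli variables with means $z_1,\dots,z_{K-1}$ and $z_1,\dots,z_K$, respectively.

The first lemma is an exact recursion.

\begin{lemma}\label{lem:rec}
For $n\ge1$ we have $D_n^i=0$ if $i<K$, and
\begin{align}
\sum_{i>K}f_iD_n^i(z)&=\E\,\Lambda_n(J;z,f),\label{eq:tail}\\
D_n^K(z)&=1-\E\,\Lambda_n(J'+1;z,z).\label{eq:cut}
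\end{align}
\end{lemma}

The second lemma is the main estimate. It will show that the future cost of sensing a better channel never exceeds the immediate gain. Let $H(n)$ be the statement that $D_m^i(z)\ge0$ for all $m\le n$, all $i$ and all sorted $z$.

\begin{lemma}\label{lem:key}
Let $\rho>0$, $L\le\vp K$ and $n\ge1$, and assume $H(n-1)$. Let $0<u<1$, and let $z$ have a sorted tail and satisfy $z_1,\dots,z_{K-1}\ge u$. Put $w_i=\min\{z_i,\,u(1-z_i)/(1-u)\}$. Then
\[
\E\,\Lambda_n(J'+1;z,w)\le1 .
\]
\end{lemma}

The third lemma is the dichotomy described in Section~2.

\begin{lemma}\label{lem:rigid}
Fix $N$ and $K$, and suppose that the myopic policy is not optimal at some $\bP$. Then there is a nonempty open set $\mathcal U$ of matrices at which it is not optimal, such that each model-free policy is optimal only on a Lebesgue-null subset of $\mathcal U$.
\end{lemma}

\textbf{Remark:} The constant $\vp$ comes from a three-slot effect. When the beliefs near position $K$ equal $\theta$, a unit of immediate gain can cost $\theta+\theta^2$ in the next two slots. For large $K$, the example that realizes this cost needs $L\gtrsim\theta K$.

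Theorem~\ref{thm:main} is sharp for optimality at all horizons and initial beliefs. For average reward alone, our results give optimality when $K\ge\vp(N-1)$ and failure when $K\le N/2-1$; we do not locate that boundary more precisely. The negative results concern the finite-option approach, and do not rule out small regret by other methods.

\begin{thebibliography}{99}

\bibitem{Whittle} P.~Whittle, ``Restless bandits: activity allocation in a changing world,'' \emph{Journal of Applied Probability}, vol.~25A, 1988.

\bibitem{PT} C.~H. Papadimitriou and J.~N. Tsitsiklis, ``The complexity of optimal queuing network control,'' \emph{Mathematics of Operations Research}, vol.~24, 1999.

\bibitem{Dai} W.~Dai, Y.~Gai, B.~Krishnamachari, and Q.~Zhao, ``The non-Bayesian restless multi-armed bandit: a case of near-logarithmic regret,'' \emph{ICASSP}, 2011; arXiv:1011.4752. Extended version: arXiv:1109.1533.

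\bibitem{ZKL} Q.~Zhao, B.~Krishnamachari, and K.~Liu, ``On myopic sensing for multi-channel opportunistic access: structure, optimality, and performance,'' \emph{IEEE Trans. Wireless Communications}, 2008.

\bibitem{Ahmad} S.~H.~A. Ahmad, M.~Liu, T.~Javidi, Q.~Zhao, and B.~Krishnamachari, ``Optimality of myopic sensing in multichannel opportunistic access,'' \emph{IEEE Trans. Information Theory}, 2009.

\bibitem{AL} S.~H.~A. Ahmad and M.~Liu, ``Multi-channel opportunistic access: a case of restless bandits with multiple plays,'' \emph{Allerton Conference}, 2009; arXiv:0910.1954.

\bibitem{LZ} K.~Liu and Q.~Zhao, ``Indexability of restless bandit problems and optimality of Whittle index for dynamic multichannel access,'' \emph{IEEE Trans. Information Theory}, vol.~56, 2010.

\bibitem{LLA} Y.~Liu, M.~Liu, and S.~H.~A. Ahmad, ``Sufficient conditions on the optimality of myopic sensing in opportunistic channel access: a unifying framework,'' arXiv:1309.3692, 2013.

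\bibitem{Filippi} S.~Filippi, O.~Capp\'e, and A.~Garivier, ``Regret bounds for opportunistic channel access,'' arXiv:0908.0319, 2009.

\bibitem{TL} C.~Tekin and M.~Liu, ``Optimal adaptive learning in uncontrolled restless bandit problems,'' arXiv:1107.4042, 2011.

\bibitem{Ortner} R.~Ortner, D.~Ryabko, P.~Auer, and R.~Munos, ``Regret bounds for restless Markov bandits,'' \emph{Algorithmic Learning Theory}, 2012.

\bibitem{Barak} O.~Barak, T.~Gafni, S.~Ginzach, and K.~Cohen, ``Learning the myopic policy in restless bandits with unknown Markovian dynamics,'' arXiv:2612.03635, 2026.

\bibitem{KB} R.~Kaas and J.~M. Buhrman, ``Mean, median and mode in binomial distributions,'' \emph{Statistica Neerlandica}, vol.~34, 1980.

\end{thebibliography}

\section{Appendix}

Besides the Hoeffding and Azuma inequalities, we use three known facts.
\begin{itemize}
\item[(F1)] If $b\ge a$, the myopic policy is optimal for all $N$, $K$, horizons and initial beliefs \cite[Theorem~1]{AL}.
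\item[(F2)] $\Pr\{\Bin(K,p)\ge\lfloor Kp\rfloor\}\ge1/2$ \cite{KB}.
\item[(F3)] Under $\pi_i$, the vector $X_t\in\{0,1\}^N$ of channel states in list order is a Markov chain, as observed for $K=1$ in~\cite{ZKL,Dai}. If $0<a,b<1$, all its transition probabilities are positive. The Poisson equation then gives a constant $U_i$ and a function $h_i$ with $\E[Y(t)+h_i(X_{t+1})\mid X_t]=U_i+h_i(X_t)$. So $\pi_i$ earns $nU_i+O(1)$ in $n$ slots from any start.
\end{itemize}

\subsection*{Proof of Lemma~\ref{lem:rec}}

The case $i<K$ follows from symmetry in the sensed coordinates. For $i>K$, let $i(j)=N+K-j-i$ be the position to which $\Gamma_j$ sends entry $i$ of $z$.

Consider the two lists that define $D_n^i(z)$ for $i>K$. They have the same sensed entries. Given $J=j$, their updates carry $(a,b)$ and $(b,a)$, respectively, in positions $i(j)$ and $i(j)+1$. Their other entries are those of $\Gamma_jz$ with entry $i(j)$ removed. By~\eqref{eq:W},
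\[
D_n^i(z)=\rho\,\E\,D_{n-1}^{i(J)}(\Gamma_Jz),
\]
and~\eqref{eq:tail} follows.

For $i=K$, the immediate rewards differ by $1$. Given $J'+1=j$, the two updated lists are
\[
(a^{[K-j]},\tau z_{N-1},\dots,\tau z_{K+1},a,b^{[j]})
\quad\text{and}\quad
(a^{[K-j]},a,\tau z_{N-1},\dots,\tau z_{K+1},b^{[j]}).
\]
The first is obtained from the second by moving one $a$ to the right past each $\tau z_i$. The step past $\tau z_i$ lowers $W_{n-1}$ by $(a-\tau z_i)D_{n-1}^{i(j)}(\Gamma_jz)=\rho z_iD_{n-1}^{i(j)}(\Gamma_jz)$. Summing over $i>K$ gives~\eqref{eq:cut}.
\qed

\subsection*{Proof of Lemma~\ref{lem:key}}

If $L=0$ then $\Lambda_n=0$, so assume $L\ge1$. Let $m\le n$, and consider any $z$ with a sorted tail. By $H(n-1)$, the linear map $f\mapsto\Lambda_m(j;z,f)$ has nonnegative coefficients. Hence $D_m^K(z)\le1$ by~\eqref{eq:cut}. The weights $\Gamma_j^\circ f$ vanish after position $K-j+L$, and $D^i=0$ for $i<K$. For $0\le f\le1$ this gives
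\begin{equation}\label{eq:support}
\Lambda_m(j;z,f)=0\quad(j>L),\qquad \Lambda_m(L;z,f)\le1 .
\end{equation}

\emph{Step 1: a bound independent of the horizon.}
Fix $0<c\le1$. Call a pair $(z,f)$ \emph{admissible} if $z$ has a sorted tail and, for all $i$,
\[
0\le f_i\le1,\qquad z_i\ge cf_i,\qquad \tau z_i\ge cf_i .
\]
Since $\tau^2x=(1-\rho)\tau x+\rho x$, the pair $(\Gamma_jz,\Gamma_j^\circ f)$ is then admissible too.

For $1\le m\le n$, use Lemma~\ref{lem:rec} and condition on the $K$th Bernoulli variable in $J$. This gives
\[
G_m(z,f)=f_K+\E\,\Lambda_m(J'+1;z,\,z_Kf-f_Kz)+(1-z_K)\,\E\,\Lambda_m(J';z,f).
\]
For an admissible pair, $z_Kf-f_Kz\le(z_K-cf_K)f$ entrywise, and $z_K-cf_K\ge0$. Therefore, if $\Lambda_m(j;z,f)\le B\le1/c$ for all $j$, then
\begin{equation}\label{eq:contract}
G_m(z,f)\le f_K+(1-cf_K)B\le1+(1-c)B .
\end{equation}
Let $M=\rho/(1-\rho+\rho c)$. Then $M\le1/c$ and $\rho(1+(1-c)M)=M$. By induction on $m$,
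\begin{equation}\label{eq:mass}
\Lambda_m(j;z,f)\le M\qquad\text{for all admissible pairs, all $j$ and all $m\le n$.}
\end{equation}

Now take $z$, $u$ and $w$ as in the lemma. Put $f=w/u$, $\delta=1-\rho$ and $\Lambda(j)=\Lambda_n(j;z,f)$. We must prove
\begin{equation}\label{eq:goal}
u\,\E\,\Lambda(J'+1)\le1 .
\end{equation}
We have $0\le f_i\le1$, $z_i\ge uf_i$ and $\tau z_i\ge\rho(1-z_i)\ge\rho(1-u)f_i$. So $(z,f)$ is admissible with $c=\rho c_0$ whenever $0<c_0\le\min\{u,1-u\}$. For this choice,
\begin{equation}\label{eq:M}
1/M=\delta/\rho+\rho c_0\ge c_0+(1-c_0)\delta\ge c_0 .
\end{equation}
If $u\le1/2$, take $c_0=u$. Then~\eqref{eq:goal} follows from~\eqref{eq:mass}.

\medskip
\emph{Step 2: the case $u\ge\vp$.}
Take $c_0=1-u$. By~\eqref{eq:support}, \eqref{eq:mass} and~\eqref{eq:M},
\[
u\,\E\,\Lambda(J'+1)\le\frac{u}{1-u}\Pr\{J'\le L-2\}+u\Pr\{J'=L-1\}.
\]
The right side is the expectation of a nonincreasing function of $J'$, and $J'$ stochastically dominates $\Bin(K-1,u)$. So it is at most
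\[
\sum_{k=0}^{L-2}\binom{K-1}{k}u^{k+1}(1-u)^{K-2-k}+\binom{K-1}{L-1}u^L(1-u)^{K-L}.
\]
Each term is a multiple of $u^p(1-u)^q$ with $p/(p+q)\le L/K\le\vp$, and is thus nonincreasing for $u\ge\vp$. At $u=\vp$ the expression equals $\vp^{-1}\Pr\{\Bin(K,\vp)\le L-1\}$, because $\vp/(1-\vp)=1/\vp$ and $\vp=(1-\vp)/\vp$. By (F2), this is at most $1/(2\vp)<1$.

\medskip
\emph{Step 3: reduction of the case $1/2<u<\vp$.}
Take $c_0=\vp^2$. Write $J'=\xi_1+\dots+\xi_{K-1}$, add an independent Bernoulli variable $\xi_K$ of mean $u$, and put $T=J'+\xi_K$. For $i<K$,
\[
\Pr\{\xi_i=1,T=j\}-\Pr\{\xi_K=1,T=j\}=(z_i-u)\Pr\{T-\xi_i-\xi_K=j-1\}\ge0 .
\]
Since $\sum_{i\le K}\Pr\{\xi_i=1,T=j\}=j\Pr\{T=j\}$, it follows that
\[
u\Pr\{J'+1=j\}=\Pr\{\xi_K=1,T=j\}\le\frac jK\Pr\{T=j\}.
\]
It therefore suffices to prove
\begin{equation}\label{eq:kappa}
\kappa\,\Lambda(j)\le1\qquad\text{for }1\le j\le L,\text{ where }\kappa=j/K\le\vp .
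\end{equation}
If $\kappa\le1/M$, this follows from~\eqref{eq:mass}. So assume $\kappa>1/M$, and put $s=\vp^2+\vp\delta$. By~\eqref{eq:M},
\begin{equation}\label{eq:range}
s\le1/M<\kappa\le\vp,\qquad \delta<1/4 .
\end{equation}
The last inequality holds because $\delta/(1-\delta)+(1-\delta)\vp^2$ increases with $\delta$ and exceeds $0.619>\vp$ at $\delta=1/4$.

\medskip
\emph{Step 4: two further slots.}
Let $(z',f')=(\Gamma_jz,\Gamma_j^\circ f)$. For any $0\le k\le K$, let $(z'',f'')=(\Gamma_kz',\Gamma_k^\circ f')$. Then
\[
z''=\big(a^{[K-k]},\ (\tau b)^{[j]},\ \text{a block of $L-j$ entries},\ b^{[k]}\big),
\]
and $f''$ vanishes outside the block. We claim that
\begin{equation}\label{eq:two}
G_{n-2}(z'',f'')\le1+pM,\qquad\text{where } p=\frac{\delta^2}{(\kappa-\vp^3)^2}.
\end{equation}
This is trivial if $n\le2$. Otherwise, position $K$ contributes at most $1$, which proves the claim if the block does not extend past position $K$.

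Suppose that it does. Let $J''$ count the ones among independent Bernoulli variables with means $z''_1,\dots,z''_K$. By~\eqref{eq:tail}, \eqref{eq:support} and~\eqref{eq:mass}, the positions after $K$ contribute at most $M\Pr\{J''\le L\}$. At most $L-j-1$ of the first $K$ entries of $z''$ lie in the block. The others equal $a$ or $\tau b=\rho+b\delta$, so they are at least $\rho$. Let $Z$ count the zeros at these other positions. Then $\E Z(Z-1)\le K^2\delta^2$. The event $J''\le L$ forces $Z\ge r+1$, where
\[
r=K-2L+j\ge(\kappa-\vp^3)K>0 .
\]
Here we used $2\vp-1=\vp^3$. Markov's inequality for $Z(Z-1)$ gives $\Pr\{J''\le L\}\le K^2\delta^2/r^2\le p$, which proves~\eqref{eq:two}.

Now apply~\eqref{eq:contract} to $(z',f')$ with $B=\min\{M,\rho(1+pM)\}$. The function $\rho(1-\rho\vp^2)$ increases on $[0,1]$ to the value $\vp$. Hence
\[
\Lambda(j)\le\rho\big[1+(1-\rho\vp^2)\rho(1+pM)\big]\le\rho\,(1/\vp+\vp pM).
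\]
Since $M\le1/s$, we obtain $\kappa\Lambda(j)\le\rho\,g(\kappa)$, where
\[
g(\kappa)=\frac\kappa\vp+\frac{\vp\delta^2}{s}\cdot\frac{\kappa}{(\kappa-\vp^3)^2}.
\]

\emph{Step 5: the inequality $g\le1/\rho$.}
The function $g$ is convex for $\kappa>\vp^3$. By~\eqref{eq:range}, it is enough to check $\kappa=\vp$ and $\kappa=s$.

First, $\vp-\vp^3=\vp^2$ gives $g(\vp)=1+\delta^2/(\vp^2s)$. Also
\[
\vp^2s-\delta\rho=(\delta-\vp^2)^2\ge0 .
\]
Hence $g(\vp)\le1+\delta/\rho=1/\rho$.

Second, $s-\vp^3=\vp(\vp^3+\delta)$ gives $g(s)=\vp+\delta+\delta^2/\big(\vp(\vp^3+\delta)^2\big)$. Since $1/\rho=1+\delta+\delta^2/(1-\delta)$, we need
\[
\Big(\frac{\delta}{\vp^3+\delta}\Big)^2\le\vp^3+\frac{\vp\delta^2}{1-\delta}.
\]
Both sides increase with $\delta$. On $[0,1/5]$, the left side is below $0.211$ and the right side is above $0.236$. On $[1/5,1/4]$, the left side is below $0.265$ and the right side is above $0.266$. This proves~\eqref{eq:kappa} and the lemma.
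\qed

\subsection*{Proof of Theorem~\ref{thm:main}(a)}

By (F1), we may assume $\rho>0$.

We first prove $H(n)$ for all $n$ by induction, the case $n=0$ being trivial. Assume $H(n-1)$, and let $z$ be sorted. By continuity, we may take its entries in $(0,1)$. For $i>K$, \eqref{eq:tail} gives $D_n^i(z)\ge0$. For $i=K$, apply Lemma~\ref{lem:key} with $u=z_K$. The tail entries of $z$ are at most $u$, so $w$ and $z$ have the same tail. Then~\eqref{eq:cut} gives $D_n^K(z)\ge0$.

Next we show that any non-myopic choice can be improved, or matched, by an exchange. Let $x\in[0,1]^N$ have a sorted tail. Arrange its first $K$ entries so that the smallest is $u=x_K$, and suppose that $u<v:=x_{K+1}$. Form $x'$ by swapping $u$ and $v$, and then moving $u$ to the right until the tail is sorted again. Let
\[
z=(x_1,\dots,x_{K-1},v,x_{K+2},\dots,x_N).
\]
Adding up the adjacent swaps gives
\[
W_n(x')-W_n(x)=(v-u)D_n^K(z)+\sum_{i>K}(z_i-u)^+D_n^i(z).
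\]
Apply~\eqref{eq:cut} to the first term and~\eqref{eq:tail} to the sum. In the latter, keep only the event that the $K$th Bernoulli variable equals $1$, which has probability $v$. The discarded part is nonnegative by $H(n-1)$. We obtain
\[
W_n(x')-W_n(x)\ge(v-u)\big[1-\E\,\Lambda_n(J'+1;z,w')\big],\qquad
w'_i=z_i-\frac{v\,(z_i-u)^+}{v-u}.
\]
Let $i>K$. If $z_i\le u$, then $w_i'=z_i$. If $z_i>u$, then
\[
w_i'=u\Big(1-\frac{z_i-u}{v-u}\Big)\le u\,\frac{1-z_i}{1-u}.
\]
So on the tail, $w'$ vanishes if $u=0$, and is at most the vector $w$ of Lemma~\ref{lem:key} if $u>0$. In both cases $W_n(x')\ge W_n(x)$.

Each exchange strictly increases the sum of the sensed beliefs, so finitely many exchanges lead to a myopic choice. Thus $W_n(x)\le W_n(x^\downarrow)$ for every $x$ with a sorted tail, where $x^\downarrow$ is the sorted rearrangement of $x$.

Finally, suppose inductively that $V_{n-1}=W_{n-1}$ on sorted vectors. Given $\Omega$ and any first action, list the sensed beliefs first and the others in sorted order, and call the result $x$. Every $\Gamma_jx$ is sorted. By~\eqref{eq:W}, this action followed by optimal play earns $W_n(x)\le W_n(\Omega^\downarrow)$. Hence $V_n(\Omega)=W_n(\Omega^\downarrow)$, which is the myopic reward.
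\qed

\subsection*{Proof of Lemma~\ref{lem:rigid}}

By (F1), any failure has $a>b$. Let $n$ be the least horizon at which the myopic policy fails for some $a\ge b$ and some initial belief.

For a sorted $x$ and a $K$-set $A$, let $Q_A(x;\bP)=W_n(x_A,x_{A^c})$, with each part in its original order. This is a polynomial in $(x,a,b)$. By minimality of $n$, whenever $a\ge b$ it is the reward of sensing $A$ first and then playing optimally. Let $A_0=\{1,\dots,K\}$.

By continuity, there are a strictly decreasing $x^-$ and a nonempty open set $\mathcal U\subset\{0<b<a<1\}$ such that $A_0$ is suboptimal at $x^-$ for all $\bP\in\mathcal U$. At $x=(1^{[K]},0^{[N-K]})$, the next beliefs do not depend on the action, so $Q_{A_0}-Q_A\ge1$ for all $A\ne A_0$. By uniform continuity, there is a strictly decreasing $x^+$ at which $A_0$ is the only optimal action for all $\bP\in\mathcal U$.

Suppose that a model-free policy is optimal on a nonempty set $E\subset\mathcal U$. For each $x$, let $\sigma(x)$ be a first action that it takes with positive probability at horizon $n$. Then $\sigma(x^+)=A_0\ne\sigma(x^-)$. The segment from $x^+$ to $x^-$ is connected, and there are finitely many actions. So some point $x^*$ of the segment lies in the closures of both $\{\sigma=A_0\}$ and $\{\sigma=A\}$, taken within the segment, for some $A\ne A_0$. By continuity, both actions are optimal at $x^*$ for every $\bP\in E$.

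Thus the polynomial $(a,b)\mapsto Q_{A_0}(x^*;\bP)-Q_A(x^*;\bP)$ vanishes on $E$. At $a=b$ it equals $\sum_{i\in A_0}x_i^*-\sum_{i\in A}x_i^*$, which is positive because $x^*$ is strictly decreasing. The polynomial is therefore nonzero, and $E$ is null.
\qed

\subsection*{Proof of Theorem~\ref{thm:avg}}

Put $d=N-2K\ge2$, $a=1-\ve$ and $b=\ve<1/2$. In Steps 1--3, implied constants depend only on $N$. At each transition, each channel independently keeps its state with probability $\ve$, and otherwise changes it. Call the first event a \emph{slip}. A \emph{run} is a maximal interval of slots with no slip between them.

\medskip
\emph{Step 1: the initial order has a bounded effect, uniformly in $\ve$ and $n$.}
During a run, the list of $\pi_2$ has three consecutive parts. First come the channels already sensed in this run that are now in state $1$. Next come those not yet sensed in this run. Last come those already sensed that are now in state $0$. The update rule preserves this form.

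If a slot senses no channel of the middle part, then that part is empty or the first part has at least $K$ members. The reward is then the minimum of $K$ and the number of channels in state $1$. So $\pi_2$ earns this largest possible reward in all but at most $N$ slots of each run.

Run two copies of $\pi_2$ on the same channels, from any initial states and two different orders. Their rewards differ by at most $2NK$ in each run. Once all channels are in the same state, the two vectors $X_t$ coincide, and the expected future rewards are equal. At the end of a run, any prescribed channel is the only one to slip with probability at least $2^{1-N}/N$. At most $N$ such events bring all channels into the same state. The expected number of runs until this happens is therefore $O(1)$.

Hence the expected rewards of the two copies differ by $O(1)$. In particular, $|D_n^K|=O(1)$ on $\{0,1\}^{N-1}$. Since $D_n^K$ is affine in each coordinate, it is $O(1)$-Lipschitz on $[0,1]^{N-1}$.

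\medskip
\emph{Step 2: a profitable swap.}
Let $z^\circ=(1^{[K+d]},0^{[K-1]})$, and put
\[
s_i=(1^{[K+i]},0,1^{[d-i]},0^{[K-1]})\quad(0\le i\le d),\qquad
s'=(1^{[K-1]},0,1^{[d+1]},0^{[K-1]}).
\]
Then $D_n^K(z^\circ)=W_n(s_0)-W_n(s')$. Without slips, the state vector moves as follows, with rewards shown above the arrows:
\begin{gather*}
s_i\xrightarrow{K}(1^{[K-1]},0^{[d-i]},1,0^{[K+i]})\xrightarrow{K-1}s_{i+1}\qquad(i<d),\\
s'\xrightarrow{K-1}(1^{[K]},0^{[K+d]})\xrightarrow{K}s_d\xrightarrow{K}(1^{[K]},0^{[K+d]}).
\end{gather*}
After $2d$ slots, the copies started at $s_0$ and $s'$ are both at $s_d$. They have earned $2dK-d$ and $2dK-1$, respectively. A slip occurs in this time with probability $O(\ve)$, and by Step 1 the conditional difference in total reward is then $O(1)$. Thus
\begin{equation}\label{eq:neg}
D_n^K(z^\circ)=1-d+O(\ve)\le-1+O(\ve)\qquad\text{for all }n\ge2d .
\end{equation}

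\emph{Step 3: the myopic policy reaches this situation.}
Consider the reward pattern consisting of $d+1$ repetitions of $(K,K-1)$, followed by $(K-1,K-1)$. From any slot after the first, it occurs with conditional probability at least $\ve^{K(2d+4)}$.

At $\ve=0$, the update maps satisfy
\[
\Gamma_{K-1}\Gamma_Ky=(1^{[K+1]},y_{K+1},\dots,y_{K+d},0^{[K-1]}).
\]
So $d+1$ repetitions send every list to $x^\circ=(1^{[K+d+1]},0^{[K-1]})$. For any $\ve$,
\[
\Gamma_{K-1}\Gamma_{K-1}y=\big(a,(\tau b)^{[K-1]},\tau^2y_{K+1},\dots,\tau^2y_{K+d+1},b^{[K-1]}\big),
\]
and at $\ve=0$ this map fixes $x^\circ$. All these maps are polynomial in $\ve$. The sorted belief vector $x$ after the pattern is therefore within $O(\ve)$ of $x^\circ$. Since $y_{K+1}\le a$ in the last display,
\[
x_K-x_{K+1}\ge\tau b-\tau^2a=\rho^2\ve .
\]
Let $\tilde x$ be $x$ with entries $K$ and $K+1$ swapped. For small $\ve$, the Lipschitz bound and~\eqref{eq:neg} give
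\begin{equation}\label{eq:gain}
W_m(\tilde x)-W_m(x)\ge\rho^2\ve/2\qquad\text{for all }m\ge2d .
\end{equation}

\emph{Step 4: a linear gain.}
Fix such an $\ve$, and divide time into blocks of $2d+5$ slots. Define a policy that acts myopically, with one exception. If the first $2d+4$ slots of a block show the pattern, and at least $2d$ slots remain, then in the last slot of the block it senses the $(K+1)$th best channel in place of the $K$th.

Let $x(t)$ be its sorted belief vector, and let $m=n-t+1$. The conditional mean of $Y(t)+W_{m-1}(x(t+1))$ equals $W_m(x(t))$ in a myopic slot. In an exceptional slot it equals $W_m(\tilde x(t))$, because $\tilde x(t)$ has a sorted tail. The expected number of exceptional slots grows linearly in $n$. Summing over $t$ and using~\eqref{eq:gain}, we get
\[
V_n(\Omega)\ge W_n(\Omega^\downarrow)+\gamma n-C
\]
for some $\gamma,C>0$. Lemma~\ref{lem:rigid} now gives the conclusions of Theorem~\ref{thm:main}(b), since countably many null sets cannot cover $\mathcal U$.

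\medskip
\emph{Step 5: meta-policies.}
Under $\pi_1$, a channel that shows $1$ is sensed again and then shows $1$ with probability $\ve$. Hence $U_1\le\ve U_1+K-U_1$, that is, $U_1\le K/(2-\ve)$. Runs begin at rate at most $N\ve$, so Step 1 gives
\[
U_2\ge K\Pr\{\Bin(N,1/2)\ge K\}-N^2K\ve .
\]
The probability here exceeds $1/2$, so $U_1<U_2$ for small $\ve$. By (F3), a meta-policy with $o(n)$ blocks earns at most $nU_2+o(n)$, however it orders the list at the start of each block. By Step 4, $V_n(\Omega)\ge n(U_2+\gamma)-O(1)$.
\qed

\subsection*{Proof of Theorem~\ref{thm:main}(b)}

We show that the myopic policy fails at horizon $3$ once $K$ is at least an absolute constant $K_0$. This suffices, by Lemma~\ref{lem:rigid}: with $N_0=2K_0$, the cases $K<K_0$ are covered by Theorem~\ref{thm:avg}.

Put $s=\sqrt{(\ln K)/K}$. Since $5/\vp>8$, the hypothesis gives
\[
L\ge\vp K+8\sqrt{N\ln N}-1\ge(\vp+7s)K .
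\]
Take $a=1$, $b=0$, $\theta=\vp+s$ and $r=\lceil10sK\rceil$. For large $K$ we have $\theta<1$ and $r<L$. Let $z=(\theta^{[N-1-r]},0^{[r]})$.

We have $D_1^K=1$, and $D_1^i=0$ for $i\ne K$. So for any $y\in[0,1]^{N-1}$, Lemma~\ref{lem:rec} gives
\[
D_2^i(y)=\Pr\{J=N-i\}\quad(i>K),\qquad D_2^K(y)\ge1-\max_{i>K}y_i\ge0,
\]
where $J$ is formed from $y$. In particular, $\Lambda_3(j;z,z)\ge0$ for all $j$. Now
\[
\Gamma_jz=\big(1^{[K-j+r]},(1-\theta)^{[L-r]},0^{[j]}\big),
\]
and $\Gamma_j^\circ z$ equals $\theta$ on the middle block and $0$ elsewhere. If $r<j\le L$, this block contains position $K$ and ends at position $K-j+L$. Therefore
\[
\Lambda_3(j;z,z)\ge\theta\big[\theta+\Pr\{j<K-\Bin(j-r,\theta)\le L\}\big].
\]
Let $J_0=1+\Bin(K-1,\theta)$. Given $J_0>r$, let $J_1=K-\Bin(J_0-r,\theta)$. By~\eqref{eq:cut},
\begin{equation}\label{eq:three}
D_3^K(z)\le1-(\theta+\theta^2)\Pr\{r<J_0<J_1\le L\}.
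\end{equation}

By Hoeffding's inequality, with probability at least $1-4K^{-2}$ both binomial variables lie within $sK$ of their means. On this event, using $1-\theta^2=\vp-2\vp s-s^2$,
\[
\Big|\frac{J_0}K-\vp-s\Big|\le s+o(s),\qquad
\Big|\frac{J_1}K-\vp-8\vp s\Big|\le(1+\vp)s+o(s).
\]
Since $8\vp-(1+\vp)>3$ and $8\vp+(1+\vp)<7$, for large $K$ this gives
\[
r<J_0<(\vp+3s)K<J_1<(\vp+7s)K\le L .
\]
Also $\theta+\theta^2\ge1+2s$. So~\eqref{eq:three} yields $D_3^K(z)\le1-(1+2s)(1-4K^{-2})<0$ for all $K\ge K_0$, where $K_0$ does not depend on $N$.

Choose a strictly decreasing $x$ close to $(\theta^{[N-r]},0^{[r]})$. By continuity, swapping $x_K$ and $x_{K+1}$ strictly increases $W_3$. Thus $\pi_2$ started from the swapped list earns more than the myopic policy.
\qed

\subsection*{Proof of Theorem~\ref{thm:regret}}

Let $\lambda=b-a$ and $\eta=\min\{a,b,1-a,1-b\}>0$. If $\lambda=0$, all policies earn the same expected reward from the second slot on. So assume $\lambda\ne0$. Call $\pi_1$ \emph{correct} if $\lambda>0$, and $\pi_2$ correct if $\lambda<0$. Let $U$ and $h$ be given by (F3) for the correct rule. By Theorem~\ref{thm:main}(a), $V_n(\Omega)\le nU+2\|h\|_\infty$.

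Given the past, $Y(t)+h(X_{t+1})-h(X_t)$ has mean $U$ when the correct rule is used. Otherwise it is at least $U-K-2\|h\|_\infty$. Summing over $t$ gives
\begin{equation}\label{eq:reg}
R(\bP,\Omega,n)\le4\|h\|_\infty+(K+2\|h\|_\infty)\sum_{e\ge1}2^e\Pr\{\text{epoch $e$ uses the wrong rule}\}.
\end{equation}

Consider an epoch of length $\ell$ other than the first, and reveal its $K\ell$ observations one at a time. Given the earlier observations, each is a Bernoulli variable whose mean is the current belief of its channel. This mean lies in $[\eta,1-\eta]$, and the class of the observation is already determined.

Under $\pi_1$, every mean in class $1$ is $\tau(1)$, and every mean in class $0$ is $\tau^k(0)$ for some $k\ge1$. Under $\pi_2$, every mean in class $0$ is $\tau(0)$, and every mean in class $1$ is $\tau^k(1)$ for some $k\ge1$. Now
\[
\tau(1)-\tau^k(0)=\lambda\big(1-\tau^{k-1}(0)\big),\qquad
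\tau^k(1)-\tau(0)=\lambda\,\tau^{k-1}(1).
\]
So under either rule, any mean in class $1$ minus any mean in class $0$ has the sign of $\lambda$ and absolute value at least $\eta|\lambda|$.

The size of class $s$ is at least the number of observations equal to $s$, minus $N$. By Azuma's inequality, there are $C_1,C_2>0$, depending only on $\bP$ and $N$, such that the following two statements hold with probability at least $1-C_1\exp(-C_2\ell)$. Each class has at least $\eta K\ell/2$ members. In each class, the sum of the observations differs from the sum of their conditional means by at most $\eta^2|\lambda|K\ell/6$.

On this event, each $m_s$ is within $\eta|\lambda|/3$ of the average conditional mean of its class. Then $m_1-m_0$ has the sign of $\lambda$, and the next epoch uses the correct rule. The series in~\eqref{eq:reg} therefore converges, uniformly in $\Omega$.
\qed

\end{document}
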